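# On the Convergence of Multi-Server Federated Learning in Large Overlapping Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In multi-server federated learning (FL) with overlapping areas, regional servers share models only through the clients that they jointly cover. We ask what the resulting algorithm, MS-FedAvg, can guarantee when the network is too large for information to cross it during training. We study the most favorable case, in which all clients have the same data distribution and all servers start from the same model. For smooth non-convex losses, we prove that the optimal worst-case squared gradient norm after $T$ rounds is $\Theta(1/\log T)$. The lower bound covers all learning rate schedules in the standard range, and it holds for every regional model in every round. A server that ignores its overlapping clients achieves $O(T^{-1/2})$, so overlap can increase the number of rounds exponentially. We also give a biased participation strategy that removes the obstruction and achieves $\tilde O(T^{-2/3})$.

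## 1 Introduction

FL trains a model on data that stays with the clients [3]. A single distant server makes every round slow, so Han et al. [2] proposed to use many regional servers whose coverage areas overlap. A client in an overlapping area averages the regional models that it receives, trains locally, and returns the result to all of its servers. No cloud server is needed during training. Qu et al. [1] added a regional learning rate, called the algorithm MS-FedAvg, and studied it for non-convex losses.

All communication in this architecture is local, so servers can be added indefinitely. The bounds stated in [1] also do not deteriorate as the number of servers $M$ grows. This suggests a basic question. *What is the best convergence rate of MS-FedAvg that does not depend on the size of the network? In particular, is a server at least as well off with its overlapping clients as without them?*

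If regions hold unrelated data, no such rate exists, because distant data cannot be reached in time. We therefore consider identical data, where one would expect the answer to be yes. A server working alone achieves $O(T^{-1/2})$ [4], and its neighbors only bring it more samples. For strongly convex losses, Vogels et al. [5] proved that averaging with neighbors helps even on infinite graphs. For non-convex losses, the bounds for decentralized SGD deteriorate with the network [6]–[8]. The standard one is vacuous on a planar grid until $T$ is of order $M$. To our knowledge, it was not known whether the individual models really suffer.

Our contributions are as follows.

1) We show that the optimal size-independent rate of MS-FedAvg with full participation is $\Theta(1/\log T)$, for the regional models and for the global model.

2) We show that the failure is not confined to the borders between regions that found different solutions. On our instance, no server holds a nearly stationary model in any round. With plain server averaging, long local training does not change this.

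3) We show that omitting a vanishing fraction of the overlapping clients gives the regional models the rate $\tilde O(T^{-2/3})$. Biased participation can thus save an exponential number of rounds.

Section 2 recalls the algorithm and Section 3 describes the networks. Section 4 states the results and Section 5 discusses them. Section 6 covers related work and Section 7 concludes. All proofs are in the appendices.

## 2 Preliminary of MS-FedAvg

There are $N$ clients and $M$ servers. Client $i$ reaches a set $\mathcal M_i$ of $M_i\ge1$ servers, and server $m$ covers a set $\mathcal N_m$ of $N_m\ge1$ clients. All clients have the loss $f(w)=\mathbb E_\xi F(w,\xi)$, and all servers start from $w^0$. Round $t=0,\dots,T-1$ has three steps.

1) Each client sets $w_i^{t,0}=\frac1{M_i}\sum_{m\in\mathcal M_i}w_m^t$.

2) It computes $w_i^{t,e+1}=w_i^{t,e}-\eta_l^t\nabla F(w_i^{t,e},\xi_i^{t,e})$ for $e=0,\dots,E-1$.

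3) Each server updates its **regional model**:
$$w_m^{t+1}=w_m^t+\eta_g^t\Big(\frac1{N_m}\sum_{i\in\mathcal N_m}w_i^{t,E}-w_m^t\Big).$$

The **global model** is $\bar w^t=\frac1M\sum_m w_m^t$. Step 3 is the usual form of two-sided learning rates [9]. The formula printed in [1] multiplies the average itself by $\eta_g$, and the two agree when $\eta_g=1$.

Let $L$ be the smoothness constant of $f$. A deterministic schedule of nonnegative rates is **admissible** if
$$LE\eta_l^t\max\{1,\eta_g^t\}\le1\quad\text{for all }t.$$
This includes all rates allowed in [1, Theorem 1]. It also allows warm-up, decay, and rounds of pure averaging.

## 3 Cellular Networks

Place the servers on the torus $\mathbb Z_n^2$, so that $M=n^2$. Fix a list $\theta_1,\dots,\theta_K$ of nonempty subsets of $\{0,1\}^2$, with repetitions allowed. For every $m$ and $k$ there is a client $(m,k)$ that reaches the servers $m+\theta_k$. Every server then covers $S=\sum_k|\theta_k|$ clients, and at most four servers overlap.

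The network is **$\rho$-cellular** if each of $\{0\}$, $\{0,\mathbf e_1\}$ and $\{0,\mathbf e_2\}$ occurs at least $\rho S$ times in the list, where $\rho>0$. Thus each server has clients of its own and shares clients with its four neighbors. Square and hexagonal cells both fit this description.

In any network, the two averaging steps act on $y=(y_m)$ by $(Py)_m=\frac1{N_m}\sum_{i\in\mathcal N_m}\bar y_i$, where $\bar y_i=\frac1{M_i}\sum_{m\in\mathcal M_i}y_m$. Exchanging sums gives
$$\sum_mN_m\langle y_m,(Py')_m\rangle=\sum_iM_i\langle\bar y_i,\bar y'_i\rangle,\tag{1}$$
$$\sum_mN_m\langle y_m,y_m-(Py)_m\rangle=\sum_i\sum_{m\in\mathcal M_i}\|y_m-\bar y_i\|^2.\tag{2}$$
So $P$ is self-adjoint for the weights $N_m$, with spectrum in $[0,1]$. In a $\rho$-cellular network it is symmetric, with spectrum in $[\rho,1]$.

## 4 Convergence Analysis of MS-FedAvg

We use the standard assumptions, with $L,\Delta,\sigma>0$ and no restriction on the dimension.

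**Assumption 1** (Smoothness). The gradient $\nabla f$ is $L$-Lipschitz, and $f(w^0)-\inf f\le\Delta$.

**Assumption 2** (Gradient estimator). The samples are independent, $\mathbb E\nabla F(w,\xi)=\nabla f(w)$, and $\mathbb E\|\nabla F(w,\xi)-\nabla f(w)\|^2\le\sigma^2$.

We begin with a drift bound that holds in every network.

**Lemma 1.** Let $\eta_g=1$ and let $\eta_l$ be constant. Let $x_0=w^0$ and $x_{k+1}=x_k-\eta_l\nabla f(x_k)$. Then
$$\mathbb E\|w_m^t-x_{tE}\|^2\le tE\eta_l^2\sigma^2\exp(2L\eta_ltE).$$

*Proof.* See Appendix A. □

### 4.1 Full Client Participation

**Theorem 1.** Let Assumptions 1–2 hold and let $TEL\Delta>\sigma^2$. Put $H=\min\{T,\frac15\ln(TEL\Delta/\sigma^2)\}$, and choose $\eta_g=1$ and $\eta_l=H/(LET)$. In any network, every server $m$ satisfies
$$\frac1T\sum_{t=1}^T\mathbb E\|\nabla f(w_m^t)\|^2\le\frac{32L\Delta}H.$$
The same bound holds for the global model.

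*Proof.* See Appendix A. □

This schedule simply stops before the noise can separate the models. Our main result shows that nothing substantially better is possible.

**Theorem 2.** There is an absolute constant $c>0$ with the following property. Fix $L,\Delta,\sigma,T,E$, a $\rho$-cellular network and a deterministic schedule. Put
$$\Lambda=\ln\Big(2TES\big(1+L\Delta/\sigma^2\big)\Big),\qquad\varepsilon=\frac{c\rho L\Delta}{\Lambda}.$$
In each case below, there is a finite-dimensional problem satisfying Assumptions 1–2 on which the conclusion holds with probability at least $0.99$.

(a) If $n\ge6T$ and the schedule is admissible with $\eta_g^t\le2$, then
$$\|\nabla f(w_m^t)\|^2\ge\varepsilon\quad\text{for all servers }m\text{ and all }0\le t\le T.$$

(b) If $n\ge6T^2$ and the schedule is admissible, then $\|\nabla f(\bar w^t)\|^2\ge\varepsilon$ for all $0\le t\le T$.

(c) If $n\ge6T$, $\eta_g^t=1$ and $0\le\eta_l^t\le1/L$, then the conclusion of (a) holds with $\rho\varepsilon/S$ in place of $\varepsilon$.

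*Proof.* See Appendices B and C. □

**Remark 1.** The reachable stationary points of our loss lie near an embedded sphere of radius $J=O(\Lambda)$ in hyperbolic space. Descending to this sphere lowers the loss by only $O(J)$, but its circumference is exponential in $J$. Servers more than $2T$ cells apart see independent noise and head in orthogonal directions. Overlap keeps neighboring models close, so a line of $O(T)$ servers cannot join these directions along the sphere. Hence some server is not stationary. By symmetry, all servers have the same gradient norm.

**Corollary 1.** Fix $L,\Delta,\sigma,E$ and the list of client types. Among admissible schedules with $\eta_g^t\le2$, on cellular networks with $n\ge6T$,
$$\inf_{\text{schedule}}\ \sup_{\text{problem}}\ \min_{t\le T}\ \frac1M\sum_m\mathbb E\|\nabla f(w_m^t)\|^2=\Theta\Big(\frac1{\log T}\Big).$$
The same holds for the global model when $n\ge6T^2$. Guaranteeing accuracy $\epsilon$ for all network sizes therefore takes $\exp(\Theta(1/\epsilon))$ rounds.

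### 4.2 Biased Partial Client Participation

Activating the same sublist of clients in every cell does not help, as long as the active clients still form a cellular network. We instead let participation depend on location.

Fix an integer $q$ with $2\le q\le n$, and cut the torus into rectangles with sides between $q$ and $2q$. Under **patch participation**, a client takes part exactly when all of its servers lie in one rectangle. This omits an $O(1/q)$ fraction of the clients.

**Theorem 3.** Let Assumptions 1–2 hold in a $\rho$-cellular network. With patch participation, $E=1$, $\eta_g=1$ and $\eta_l=\rho/(4Lq^2)$,
$$\frac1{MT}\sum_{t<T}\sum_m\mathbb E\|\nabla f(w_m^t)\|^2\le C\Big(\frac{L\Delta q^2}{\rho^2T}+\frac{\sigma^2\ln q}{\rho Sq^4}\Big),$$
where $C$ is an absolute constant.

*Proof.* See Appendix D. □

**Corollary 2.** With $q=\lceil(T\ln T)^{1/6}\rceil$, the regional models converge at rate $O(T^{-2/3}(\log T)^{1/3})$, uniformly in $n\ge q$.

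## 5 Discussion

**Convergence rate.** Table 1 compares three ways of using the same large network. Using almost all of the overlap is better than using none, while using all of it is exponentially worse than either.

*Table 1: Worst-case rates of the regional models for non-convex losses and identical data.*

| Participating clients | Rate | Rounds for accuracy $\epsilon$ | Source |
|---|---|---|---|
| Non-overlapping only | $O(T^{-1/2})$ | $O(\epsilon^{-2})$ | [4] |
| All | $\Theta(1/\log T)$ | $\exp(\Theta(1/\epsilon))$ | Theorems 1–2 |
| All except patch borders | $\tilde O(T^{-2/3})$ | $\tilde O(\epsilon^{-3/2})$ | Theorem 3 |

**Comparison to [1].** That paper additionally assumes a bound $\alpha^2$ on squared differences between client and regional gradients. On our instance with $\eta_g=1$, Lemma 3 below gives $\|\nabla f\|^2=O(L\Delta)$ at all iterates, so the assumption holds with $\alpha^2=O(L\Delta)$. With $\eta_l=1/(LE\sqrt T)$, Theorem 1 of [1] would then give $O(T^{-1/2})$. By Theorem 2, that statement cannot hold with a constant independent of the network size.

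**Limitations.** The lower bound is a worst-case result. It uses a very large dimension, an exactly periodic network and deterministic participation. We do not settle fixed dimension, irregular networks, random sampling, or the range $\sqrt M\ll T\ll M$. Theorem 3 says nothing about the global model, and we do not claim that its exponent is optimal.

## 6 Related Work

Later work on overlapping areas uses clients as relays [13] or combines overlap with a cloud server [14]. The closest theory concerns decentralized SGD. Koloskova et al. [6] give non-convex bounds in terms of the spectral gap. Takezawa et al. [7] and Li and Wai [8] refine the dependence on topology and on data homogeneity. Vogels et al. [5] obtain size-independent guarantees under convexity. Theorem 2 shows that, for MS-FedAvg, such guarantees have no polynomial counterpart for general smooth losses.

The network lower bound of Lu and De Sa [12] gives different losses to distant nodes. For identical data, Tyurin and Richtárik [11] determine the optimal time complexity over all algorithms up to a logarithm, and it is never worse than that of one worker. So neither result yields Theorem 2. Limiting the number of cooperating nodes is the idea behind [11] and Teleportation [10]. Theorem 3 adapts it to overlapping areas and, like [5] and [7], uses the whole spectrum.

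It is well known that a single final average can fail for non-convex losses [3], [15]. Theorem 2(b) quantifies this when neighbors also average in every round. Parts (a) and (c) need no final average.

Several tools are borrowed. Lemma 1 uses the usual stability recursion for SGD [16]. Orthogonal noise vectors appear in the lower bounds of Drori and Shamir [17]. The Hilbert embedding of hyperbolic space is due to Faraut and Harzallah [18], and smoothing by envelopes follows Lasry and Lions [19]. Playing locality against the geometry of the solution set is in the spirit of Gamarnik and Sudan [20] and of Kibble's mechanism for symmetry breaking [21].

## 7 Conclusion

We determined the size-independent convergence rate of MS-FedAvg for smooth non-convex losses. It is logarithmic, even with identical data and a common initial model, and omitting the clients on patch borders restores a polynomial rate. The main open problem is to find the rate in fixed dimension or for randomly placed clients.

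## Appendix A: Proofs of Lemma 1 and Theorem 1

Let $A_k$ be the largest mean squared distance between $x_k$ and a model that has undergone $k$ local steps in total. Averaging does not increase it, by convexity. A local step gives $A_{k+1}\le(1+L\eta_l)^2A_k+\eta_l^2\sigma^2$. This proves Lemma 1, also for $\bar w^t$.

For the rates of Theorem 1, we have $H^3\exp(2H)\le\exp(5H)\le TEL\Delta/\sigma^2$. Hence $L^2\,\mathbb E\|w_m^t-x_{tE}\|^2\le L\Delta/H$.

The descent lemma gives $\sum_{k<TE}\|\nabla f(x_k)\|^2\le2\Delta/\eta_l$. Within a round, $\|\nabla f(x_k)\|$ grows by a factor of at most $(1+L\eta_l)^E\le\mathrm e$. Therefore
$$\frac1T\sum_{t=1}^T\|\nabla f(x_{tE})\|^2\le\frac{2\mathrm e^2L\Delta}H.$$
The theorem follows because $4\mathrm e^2+2<32$. □

## Appendix B: The Hard Loss

Fix $J\ge20$ and a dimension $D\ge2$. No constant below depends on either.

### B.1 Hyperbolic space

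Let $\mathbb H$ consist of the points $p=(p_0,\mathbf p)$ with $\mathbf p\in\mathbb R^D$ and $p_0=\sqrt{1+\|\mathbf p\|^2}$. Its distance is given by $\cosh d(p,p')=p_0p_0'-\langle\mathbf p,\mathbf p'\rangle$. Dots denote derivatives along unit-speed geodesics, which satisfy $\ddot p=p$ and $|\dot p_0|\le p_0$. The closed ball $\mathbb H_J$ of radius $J$ around $o=(1,0)$ is compact and geodesically convex.

Put $x(p)=\mathbf p/p_0$, so that $\|x(p)\|=\tanh d(o,p)$. Define
$$\Phi(p)=\big(x(p)^{\otimes k}/\sqrt k\big)_{k\ge1}\in\mathcal F=\bigoplus_{k\ge1}(\mathbb R^D)^{\otimes k}.$$
Since $\langle\Phi(p),\Phi(p')\rangle=-\ln(1-\langle x(p),x(p')\rangle)$, we have
$$\|\Phi(p)-\Phi(p')\|^2=2\ln\cosh d(p,p').\tag{3}$$
In particular, $\|\Phi\|^2\le2J$ on $\mathbb H_J$. Differentiating (3) in both arguments along a geodesic gives $\langle\dot\Phi(\tau),\dot\Phi(\tau')\rangle=\cosh^{-2}(\tau-\tau')$. Thus, for $\tau\ge0$,
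$$\|\dot\Phi(\tau)-\dot\Phi(0)\|=\sqrt2\tanh\tau.\tag{4}$$

We next define a tilt that drives $p$ to the boundary of the ball. For $u\in\mathbb R^D$ write $r=\sqrt{1+\|u\|^2}$. Let $\Theta(u,p)$ be the unique solution of
$$\langle u,\mathbf p\rangle=r\sinh\Theta+p_0\Theta.\tag{5}$$
It is smooth by the implicit function theorem.

**Lemma 2.** On $\mathbb R^D\times\mathbb H_J$ the following hold.

(i) $|\Theta|\le J$, $\|\nabla_u\Theta\|\le1$, $\|\nabla_u^2\Theta\|\le4$, $|\dot\Theta|\le1$ and $|\ddot\Theta|\le2$.

(ii) If $\|u\|\ge4J$, then $\|\nabla_p\Theta\|\ge1/4$, or the component of $\nabla_u\Theta$ orthogonal to $u$ has norm at least $1/4$.

*Proof.* By (5), $r|\sinh\Theta|\le r\sinh J$, so $|\Theta|\le J$. Put $Q=r\cosh\Theta+p_0$. For a constant $\vartheta$, the gradient on $\mathbb H$ of $A(p)=\langle u,\mathbf p\rangle-\vartheta p_0$ has squared norm $\|u\|^2-\vartheta^2+A(p)^2$. Differentiating (5) therefore gives
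$$Q\nabla_u\Theta=\mathbf p-\frac ur\sinh\Theta,\qquad Q^2\|\nabla_p\Theta\|^2=r^2\cosh^2\Theta-1-\Theta^2.\tag{6}$$
So both gradients have norm at most 1.

Let primes denote derivatives along a unit direction in $u$, so that $|r'|,|r''|\le1$. Differentiating again gives
$$Q\Theta''=-r''\sinh\Theta-2r'\Theta'\cosh\Theta-r\Theta'^2\sinh\Theta,$$
$$Q\ddot\Theta=r(1-\dot\Theta^2)\sinh\Theta-2\dot p_0\dot\Theta.$$
This proves (i).

For (ii), suppose first that $p_0\le r\cosh\Theta$. Since $1+\Theta^2\le r^2/8$, (6) gives $\|\nabla_p\Theta\|^2\ge7/32$.

Otherwise $p_0\ge4$ and $Q\le2p_0$, and (5) gives $|\langle u,\mathbf p\rangle|\le(1+J)p_0\le\|u\|p_0/2$. The component of $\mathbf p$ orthogonal to $u$ then has squared norm at least $p_0^2-1-p_0^2/4\ge p_0^2/4$. Now apply (6). □

### B.2 Definition of the loss

A model is $w=(z,u,v)\in\mathbb R\oplus\mathbb R^D\oplus\mathcal F$, and we call $z$ its height. Fix two smooth functions:

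- $\psi$ is odd, $0\le\psi'\le1$, $\psi'=1$ on $[-1,1]$, and $\psi'=0$ outside $[-\frac32,\frac32]$.
- $\chi$ takes values in $[0,1]$, equals 1 on $(-\infty,-1]$, equals 0 on $[-\frac12,\infty)$, and has $|\chi'|\le3$.

Define
$$h(z,u)=J\psi\Big(\frac zJ\Big)+6J\,\mathrm e^{-\|u\|^2/J}\Big(2-\psi\Big(\frac z{3J}\Big)\Big)-5J\psi\Big(\frac r{5J}\Big).$$
Then $|h|\le30J$, the Hessian of $h$ is bounded by an absolute constant, and
$$-\partial_zh=2\mathrm e^{-\|u\|^2/J}\psi'\Big(\frac z{3J}\Big)-\psi'\Big(\frac zJ\Big),\tag{7}$$
$$\nabla_uh=-a_0u,\qquad a_0=12\mathrm e^{-\|u\|^2/J}\Big(2-\psi\Big(\frac z{3J}\Big)\Big)+\frac1r\psi'\Big(\frac r{5J}\Big).\tag{8}$$
Note that $6\mathrm e^{-\|u\|^2/J}\le a_0\le43$. Starting from the origin, descent on $h$ raises the height and amplifies $u$. Once $u$ is large, the height falls. At low heights we switch on the tilt:
$$G(w,p)=h(z,u)+\frac12\|v-\Phi(p)\|^2-\frac1{100}\chi\Big(\frac zJ\Big)\Theta(u,p).$$
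By Lemma 2, the gradient of the last term in $(z,u)$ has norm at most $0.04$. Moreover, all functions $G(\cdot,p)$ with $p\in\mathbb H_J$ are $\ell$-smooth for an absolute constant $\ell\ge50$. The loss is
$$f(w)=\max_{w'}\Big\{\min_{p\in\mathbb H_J}G(w',p)-\ell\|w'-w\|^2\Big\}.\tag{9}$$

We use two standard facts in Hilbert space.

- For a continuous convex $\phi$, the function $y\mapsto\min_{y'}\{\phi(y')+\frac\ell2\|y'-y\|^2\}$ has gradient $\ell(y-\operatorname{prox}y)$, where $\operatorname{prox}y$ is the unique minimizer. The map $2\operatorname{prox}-I$ is nonexpansive [22].
- For a compact, jointly continuous family of smooth convex functions, the subdifferential of the maximum is the closed convex hull of the active gradients [23].

Apply these to the convex function $\phi=\frac\ell2\|\cdot\|^2-\min_pG(\cdot,p)$, using
$$f(w)=\ell\|w\|^2-\min_{w'}\Big\{\phi(w')+\frac\ell2\|w'-2w\|^2\Big\}.$$
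It follows that $f$ is $2\ell$-smooth, that (9) has a unique maximizer $\hat w=(\hat z,\hat u,\hat v)$, and that
$$\nabla f(w)=2\ell(\hat w-w)=\int\nabla_wG(\hat w,p)\,d\nu(p).\tag{10}$$
Here $\nu$ is a probability measure supported on the minimizers of $G(\hat w,\cdot)$.

Taking $p=o$ shows that $f(0)\le30J$, and clearly $f\ge-31J$. Finally, $f$ is invariant under every orthogonal map $O$ of $\mathbb R^D$, acting by $(z,u,(v_k))\mapsto(z,Ou,(O^{\otimes k}v_k))$.

**Lemma 3.** Write $b=-\partial_zf(w)$ and $c_1=2\ell/(2\ell-1)$.

(i) $\nabla_vf=c_1(v-\int\Phi\,d\nu)$, $|b|\le3$ and $\|\nabla_uf\|\le20\sqrt J$.

(ii) If $z\ge-2$, then $\nabla_uf=-au$ for some $a\ge\max\{b,0\}$.

(iii) If $-2\le z\le J-1$ and $\|u\|\ge2J$, then $b\le0$.

(iv) If $z\le-2J-1$, then $b\ge0$.

*Proof.* By (10), $\nabla_vf=\hat v-\int\Phi\,d\nu$ and $\hat v=v+\nabla_vf/(2\ell)$, which gives the formula in (i). The two bounds follow from (7), (8) and (10). In particular $|\hat z-z|\le1$, and (iv) follows from (7).

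If $z\ge-2$, then $\chi$ vanishes near $\hat z/J$, so $\nabla_uf=-a_0\hat u$ with $a_0$ evaluated at $\hat w$. By (10), $u=(1+a_0/(2\ell))\hat u$. Hence
$$a=\frac{a_0}{1+a_0/(2\ell)}\ge3\mathrm e^{-\|\hat u\|^2/J},\qquad\|\hat u\|\ge\frac{\|u\|}2.$$
Comparing with (7) gives (ii) and (iii). □

### B.3 Stationary points

**Lemma 4.** Let $\delta=1/500$. Suppose that $-2J-3\le z\le J/2$ and $\|\nabla f(w)\|\le\delta$. Then $\|u\|\ge4J-1$, and there is a point $p$ with
$$d(o,p)=J,\qquad\|v-\Phi(p)\|\le\|\nabla f(w)\|.$$

*Proof.* We have $\hat z\in[-3J,J]$ and $\|\nabla h(\hat z,\hat u)\|\le\delta+0.04<1/2$. By (7) and (8), this excludes three cases:

- If $\|\hat u\|\le1$, then $-\partial_zh\ge2\mathrm e^{-1/J}-1\ge1/2$.
- If $1\le\|\hat u\|\le4J$, then $\|\nabla_uh\|\ge1/\sqrt2$.
- If $\|\hat u\|>4J$ and $|\hat z|\le J$, then $\partial_zh\ge1/2$.

So $\|\hat u\|>4J$ and $\hat z<-J$. In particular, $\|u\|\ge4J-1$ and $\chi(\hat z/J)=1$.

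Put $g=\nabla_vf(w)$, so that $\hat v=\int\Phi\,d\nu+g$. By (3), $G(\hat w,p)$ equals $U(p)-V(p)$ plus a constant, where
$$U(p)=\int\ln\cosh d(p,p')\,d\nu(p'),\qquad V(p)=\langle g,\Phi(p)\rangle+\frac{\Theta(\hat u,p)}{100}.$$

We claim that $\nu$ is a point mass. Otherwise, join two farthest points of its support by a geodesic $p(\tau)$, $0\le\tau\le d_0$, with $d_0>0$. For $p'$ in the support, $\cosh d(p(\tau),p')$ equals its own second derivative and is at least 1 on the whole line. So it has the form $A\cosh(\tau-\tau')$ with $A\ge1$. It is at most $\cosh d_0$ at both endpoints, which forces $0\le\tau'\le d_0$. Therefore
$$\dot U(d_0)-\dot U(0)=\int\big[\tanh(d_0-\tau')+\tanh\tau'\big]\,d\nu\ge\tanh d_0.$$
On the other hand, (4) and Lemma 2 give
$$\dot V(d_0)-\dot V(0)\le\sqrt2\,\delta\tanh d_0+0.02\min\{1,d_0\}<\tanh d_0.$$
Thus the derivative of $U-V$ is strictly larger at $d_0$ than at 0. But both endpoints minimize $U-V$ on the segment, so this derivative is nonnegative at 0 and nonpositive at $d_0$. This contradiction proves the claim.

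Let $\nu$ be the mass at $p$. Lemma 3(i) gives $\|v-\Phi(p)\|\le\|\nabla f(w)\|$. Suppose that $p$ is interior to $\mathbb H_J$. Then $\nabla V(p)=\nabla U(p)=0$, and since $\|\dot\Phi\|=1$ we get $\|\nabla_p\Theta\|\le100\delta=1/5$. Also $\nabla_uf=-a_0\hat u-\nabla_u\Theta/100$, so the component of $\nabla_u\Theta$ orthogonal to $\hat u$ has norm at most $1/5$. This contradicts Lemma 2(ii). □

## Appendix C: Proof of Theorem 2

### C.1 Parameters and scaling

For parts (a) and (b), put
$$s=\min\Big\{1,\frac\sigma{\sqrt{L\Delta}}\Big\},\quad B=9T^3ES,\quad D=100(NET)^2,\quad\kappa=\frac\rho{8000\ell}.$$
Take $J=C_0\Lambda$, with the absolute constant $C_0$ so large that
$$J\ge20,\qquad\mathrm e^{2J}\ge288T^2,\qquad\frac s3\big(2^{J/2-1}-1\big)\ge2J\sqrt B.\tag{11}$$
Let $F(w,\xi)=f(w)-s\langle\xi,u\rangle$, where $\xi$ is uniform on the $2D$ signed coordinate vectors. Start at $w^0=0$.

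The actual problem is $\tilde F(w,\xi)=\kappa L\omega^2F(w/\omega,\xi)$, with $\omega^2=\Delta/(61J\kappa L)$. Since $2\ell\kappa\le1$, it satisfies Assumptions 1–2. Its iterates are $\omega$ times those for $F$ with local rates $\eta_t=\kappa L\eta_l^t$ and regional rates $\beta_t=\eta_g^t$. Its squared gradient norms are $\kappa L\Delta/(61J)$ times as large. So it suffices to prove $\|\nabla f\|>\delta$ for the run on $F$, given that
$$E\eta_t\max\{1,\beta_t\}\le\kappa.\tag{12}$$

There are finitely many noise outcomes. Restrict the problem to the span of the $u$-block, all possible models, and the gradients at those models. The restricted problem is finite-dimensional and satisfies the assumptions. It has the same runs and the same gradients along them.

### C.2 Symmetry and locality

With probability at least $0.99$, the $NET$ noise vectors lie on distinct coordinate axes. We work on this event.

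*Symmetry.* For each $j\in\mathbb Z_n^2$ there is an orthogonal map $O_j$ that sends every $\xi_{(m,k)}^{t,e}$ to $\xi_{(m+j,k)}^{t,e}$. The families $(w_{m+j}^t)_m$ and $(O_jw_m^t)_m$ are runs from 0 with the same noise. Hence
$$w_{m+j}^t=O_jw_m^t.\tag{13}$$
In particular, all servers have the same height $z^t$ and the same gradient norm.

*Locality.* The models of server $m$ and of the clients $(m,k)$ depend only on earlier noise drawn within $\ell_\infty$-distance $T$ of $m$. There are at most $(2T+1)^2KTE\le B$ such vectors. Reversing any other coordinate axis fixes these vectors, so it fixes the model. Thus the components $u$ and $v_1$ of a model are supported on the axes of the noise that it depends on.

### C.3 The height stays in range

We show that $-2J-3\le z^t\le J/2$ for all $t$. By (12) and $|b|\le3$, heights change by at most 1 in a round, at clients and at servers. If $z^t\le-2J-2$, then Lemma 3(iv) gives $z^{t+1}\ge z^t$. This proves the lower bound.

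Suppose that $t_1$ is the first round with $z^{t_1+1}>J/2$. Let $t_0<t_1$ be the last earlier round with $z^{t_0}\le0$. All local iterates in rounds $t_0,\dots,t_1$ have heights in $[-2,J-1]$. Let $\Sigma$ be the sum of all noise vectors from round $t_0$ on, and put
$$\mu(w)=\langle u,\Sigma\rangle+s/3.$$
Since $O_j\Sigma=\Sigma$, all servers share one value $\mu^t$, and all clients start round $t$ with this value. Locality gives $\mu^{t_0}=s/3$.

By Lemma 3(ii) and $b\le3$, a local step from a point with $\mu\ge s/3$ increases $\mu$ by
$$\eta_t\big(a(\mu-s/3)+s\big)\ge\mu\,(\eta_tb)_+.\tag{14}$$
Here $\eta_tb$ is the change in height. Summing over local steps and applying the server update gives
$$\mu^{t+1}\ge\mu^t\big(1+(z^{t+1}-z^t)_+\big)\ge\mu^t\,2^{(z^{t+1}-z^t)_+}.$$
Hence $\mu^{t_1}\ge\frac s3\,2^{J/2-1}$.

By (11), every local iterate of round $t_1$ has $\langle u,\Sigma\rangle\ge2J\sqrt B$. The vector $u$ has at most $B$ nonzero coordinates, and the coordinates of $\Sigma$ lie in $\{0,\pm1\}$. So $\|u\|\ge2J$. Lemma 3(iii) now gives $z^{t_1+1}\le z^{t_1}$, a contradiction.

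### C.4 Overlap keeps neighbors close

Let $\Pi$ be the projection of $\mathcal F$ onto the odd degrees $k\in[18T^2,36T^2]$. The sum of $1/k$ over these degrees lies in $[1/4,1/2]$, so $\|\Pi\Phi\|\le1$. Put $y_m^t=\Pi v_m^t$. We show that if $\beta_t\le2$ for all $t$, then
$$\|y_{m+\mathbf e_1}^t-y_m^t\|\le1/5.\tag{15}$$

Let $\alpha_t=1-(1-c_1\eta_t)^E\le2\kappa$. Lemma 3(i) gives
$$y^{t+1}=\big[(1-\beta_t)I+\beta_t(1-\alpha_t)P\big]y^t+\beta_t\alpha_tg^t,\qquad\|g_m^t\|\le1.$$
Consider an eigenspace of $I-P$ with eigenvalue $\lambda\in[0,1-\rho]$. On it, the bracket is a scalar between $-1+\beta_t\rho/2$ and $1-\beta_t\max\{\alpha_t,\lambda\}$. Its absolute value is therefore at most $1-\beta_t\alpha_t$. When $\lambda\ge\lambda_0:=\rho/200$, it is also at most $1-\beta_t\lambda_0$.

Use the root mean square norm over servers. By induction from $y^0=0$, the norm of $y^t$ is at most 1. The norm of its part with $\lambda\ge\lambda_0$ is at most $2\kappa/\lambda_0\le1/20$, so the neighbor differences of this part have norm at most $1/10$.

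For the remaining part, keep only the clients of type $\{0,\mathbf e_1\}$ in (2). Its neighbor differences then have norm at most $\sqrt{2\lambda_0/\rho}=1/10$. By (13), the left side of (15) does not depend on $m$, so (15) follows.

### C.5 Proof of (a)

Suppose that $\|\nabla f(w_m^t)\|\le\delta$ for one server. By (13), this holds for all servers. By C.3 and Lemma 4, there are points $p_m$ with $d(o,p_m)=J$ and $\|v_m^t-\Phi(p_m)\|\le\delta$. Put $x_m=x(p_m)$, and let $\varphi\in[0,\pi]$ be the angle between $x_m$ and $x_{m+\mathbf e_1}$.

For the degrees kept by $\Pi$, (11) gives $\tanh^{2k}J\ge1-4k\mathrm e^{-2J}\ge1/2$. Suppose that $\varphi\ge1/(3T)$. Since $k$ is odd, $\cos^k\varphi\le\exp(-k/(18T^2))\le1/2$. Hence
$$\|\Pi\Phi(p_m)-\Pi\Phi(p_{m+\mathbf e_1})\|^2=\sum_k\frac{2\tanh^{2k}J}k\big(1-\cos^k\varphi\big)\ge\frac18.$$
But (15) bounds the left side by $(1/5+2\delta)^2<1/8$. So all neighbor angles are less than $1/(3T)$.

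Let $m'=m+(2T+1)\mathbf e_1$. The angle between $x_m$ and $x_{m'}$ is less than 1, so $\langle x_m,x_{m'}\rangle>1/2$.

Since $n\ge4T+2$, these two servers depend on disjoint sets of noise vectors. By locality, their components $v_1$ are orthogonal. Those components are within $\delta$ of $x_m$ and $x_{m'}$, so $\langle x_m,x_{m'}\rangle\le3\delta$. This is a contradiction. □

### C.6 Proof of (b)

Since $P$ is doubly stochastic,
$$\bar u^{t+1}-\bar u^t=\frac1M\sum_m\gamma_m,\qquad\gamma_m=\frac{\beta_t}S\sum_{i\in\mathcal N_m}\big(u_i^{t,E}-u_i^{t,0}\big).$$
Lemma 3(i) and (12) give $\|\gamma_m\|\le\sqrt J$. By locality, $\gamma_m$ is orthogonal to all but $(4T+1)^2$ of the vectors $\gamma_{m'}$. Hence $\|\bar u^t\|\le T\sqrt J\,(4T+1)/n\le\sqrt J$.

The height of $\bar w^t$ is $z^t$, which lies in the range of C.3. Lemma 4 therefore gives $\|\nabla f(\bar w^t)\|>\delta$. □

### C.7 Proof of (c)

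Now take $\kappa=1/(2\ell)$, $J=C_0S\Lambda$ and $R=J/(8S)$. Choose $C_0$ so large that (11) holds and $\frac s3(2^{R-1}-1)\ge2J\sqrt B$. We have $\beta_t=1$ and $\eta_t\le\kappa$, so one local step changes the height by at most 1. It suffices to prove $\|\nabla f(w_m^t)\|>\rho\delta$. Only C.3 and C.4 need to be replaced.

*Height.* Lemma 3(iv) keeps all heights at least $-2J-2$.

Consider a single client within a round, or the whole network from the start of a round. Let the starting height be $z_0\in[-2,J/2-R]$, and follow the models while their heights remain at least $-2$. Define $\mu$ from the subsequent noise. By (14), local steps and averaging preserve the convex set
$$\Big\{w:\ \mu(w)\ge\tfrac s3\,2^{(z-z_0)_+}\Big\}.$$
As in C.3, this gives $b\le0$ at heights between $z_0+R-1$ and $z_0+R$. So no iterate rises above $z_0+R$.

Call a round *low* if some local iterate in it has $z\le0$. Round 0 is low. In a low round, some client ends at height at most $R$, and all clients end at height at most $(z^t)_++R$. Since all servers have the same height, $z^{t+1}\le(1-1/S)(z^t)_++R$. Between low rounds, the height rises by at most $R$.

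By induction, the height after each low round is at most $2SR$. All heights are therefore at most $2SR+2R\le J/2$.

*Neighbors.* Every model has $\|\Pi v\|\le r_0$, where $r_0\le1$ is the value of $\|\Pi\Phi\|$ on the boundary of $\mathbb H_J$. Suppose that $\|\nabla f(w_m^t)\|\le\rho\delta$ for one server, and hence for all. Lemma 4 gives $t\ge1$ and $\|y_m^t\|\ge r_0-\rho\delta$.

The $S$ uploaded vectors whose mean is $y_m^t$ therefore have mean squared distance at most $2\rho\delta$ from it. At least $\rho S$ of them are also uploaded to server $m+\mathbf e_1$. The mean of these shared vectors is within $\sqrt{2\delta}<1/10$ of both $y_m^t$ and $y_{m+\mathbf e_1}^t$. So (15) holds, and C.5 gives the contradiction. □

## Appendix D: Proof of Theorem 3

The patches evolve separately, so fix one. Let $N'_m\in[\rho S,S]$ count the active clients of server $m$. Put $Z=\sum_mN'_m\ge\rho Sq^2$ and $\pi_m=N'_m/Z$. Let $P$ be the averaging operator of the patch.

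By (2) and the min–max principle, the ordered eigenvalues of $I-P$ are at least $\rho/2$ times those of the grid Laplacian. The latter are indexed by pairs $0\le j,k<2q$ and are at least $(j^2+k^2)/q^2$. So the nonzero eigenvalues $\lambda$ of $I-P$ satisfy
$$\lambda_{\min}\ge\frac\rho{2q^2}=2L\eta_l,\qquad\sum_\lambda\frac1\lambda=O\Big(\frac{q^2\ln q}\rho\Big).$$

Write the update as $w^{t+1}=Pw^t-\eta_l(g^t+\zeta^t)$. Here $g_m^t$ and $\zeta_m^t$ average the true gradients and the noise of the active clients of server $m$. Put $x^t=\sum_m\pi_mw_m^t$ and $X_t=\mathbb E\sum_m\pi_m\|w_m^t-x^t\|^2$. Jensen's inequality gives
$$\mathbb E\sum_m\pi_m\|g_m^t-\nabla f(x^t)\|^2\le L^2X_t.\tag{16}$$

Let $\phi$ be a unit eigenvector of $P$ in $\ell^2(\pi)$. The coefficient of $\zeta^t$ along $\phi$ weights the noise of client $i$ by $M_i\bar\phi_i/Z$. By (1) and $M_i\le4$, its variance is at most $\sigma_*^2=4\sigma^2/Z$.

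Unroll the recursion on the complement of the constants. Noise terms from different rounds are orthogonal in mean square, so
$$\sqrt{X_t}\le L\eta_l\sum_{\tau<t}(1-\lambda_{\min})^{t-1-\tau}\sqrt{X_\tau}+\eta_l\sigma_*\Big(\sum_\lambda\frac1\lambda\Big)^{1/2}.$$
By induction, $X_t\le4\eta_l^2\sigma_*^2\sum_\lambda1/\lambda$. Hence $L^2X_t=O(\sigma^2\ln q/(Sq^4))$.

Smoothness and (16) give
$$\mathbb Ef(x^{t+1})\le\mathbb Ef(x^t)-\frac{\eta_l}2\mathbb E\|\nabla f(x^t)\|^2+\frac{\eta_l}2L^2X_t+\frac{L\eta_l^2\sigma_*^2}2.$$
Summing over rounds,
$$\frac1T\sum_{t<T}\mathbb E\|\nabla f(x^t)\|^2\le\frac{8L\Delta q^2}{\rho T}+O\Big(\frac{\sigma^2\ln q}{Sq^4}\Big).$$
Finally, $\mathbb E\sum_m\pi_m\|\nabla f(w_m^t)\|^2\le2\mathbb E\|\nabla f(x^t)\|^2+2L^2X_t$, and the uniform weights on the patch are at most $\pi_m/\rho$. Averaging over patches completes the proof. □
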